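# The Value of Quality Awareness in Online Pricing of Crowdsensed Wireless Fingerprints

Claude

*Autonomous unpublished manuscript*

***Abstract*—A platform that buys crowdsensed signal strength readings can let the price depend on the reading. Doing so requires a standard of quality, and different buyers have different standards. In this paper, we determine how much such quality awareness gains, and how much of the gain survives when several buyers share one estimate. We consider one location and one access point. The mean signal strength lies in a known interval, and each worker has an unknown symmetric unimodal noise density with a known upper bound. A standard is a bounded nondecreasing error function, and regret is the expected error in excess of that of the true mean. Suppose that $T$ workers arrive and the budget pays for $N\le T$ readings at the maximum cost. Up to logarithmic factors, prices that ignore the reading have minimax regret $TN^{-3/4}$. Quality-aware prices serving a worst-case set of $K$ standards have minimax regret $T\sqrt{\min\{K,N^{1/3}\}}/N+\sqrt T N^{-1/4}$. The budget term is thus $T/N$ for one buyer and $TN^{-5/6}$ for all buyers at once. For Gaussian noise of unknown, worker-dependent amplitude, the dependence on $K$ disappears. The mechanisms never exceed the budget and never use the workers' costs.**

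***Index Terms*—Data acquisition, online pricing, location estimation, minimax regret.**

## I. Introduction

FINGERPRINTING localization relies on a database of the mean received signal strength (RSS) at each reference point. Mobile crowdsensing (MCS) fills this database cheaply, but workers have different devices and know their own positions only roughly. Tian *et al.* [1] therefore judge a fingerprint by the localization error it may cause, and let that judgment set its price. Their Theorem 1 says that the true mean minimizes the expected error. They then transform the error into a loss for online gradient descent and, following Abernethy *et al.* [2], obtain regret of order $\sqrt T+T/\sqrt B$ with $T$ workers and budget $B$.

These two steps suggest a question. The true mean is optimal for *every* monotone error function, so all buyers want the same number. The price, however, is tuned to *one* error function, and a buyer who tolerates one meter has a different function from a buyer who tolerates five. What does tuning the price gain, and can buyers with different tolerances share that gain?

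In this paper, we answer this question up to logarithmic factors in the model of Section III: one location, one access point (AP), and symmetric unimodal noise that may change from worker to worker. We work with the bounded, nonconvex error itself. Let $N\le T$ be the number of readings the budget buys at the maximum cost. Table I gives the rates, and our contributions are as follows.

**TABLE I. Minimax regret up to logarithmic factors, with $\Delta=\sqrt T N^{-1/4}$**

| Pricing | Error functions served | Gaussian crowd | General crowd |
|---|---|---|---|
| Blind | any nonconstant one, or all | $TN^{-3/4}$ | $TN^{-3/4}$ |
| Aware | any nonconstant one | $T/N+\Delta$ | $T/N+\Delta$ |
| Aware | worst set of $K\le N^{1/3}$ | $T/N+\Delta$ | $T\sqrt K/N+\Delta$ |
| Aware | all | $T/N+\Delta$ | $TN^{-5/6}+\Delta$ |

First, we find the value of quality awareness for one buyer. Blind prices, which ignore the reading, already achieve budget exponent $3/4$ instead of $1/2$. They cannot do better for any nonconstant error function. Quality-aware prices achieve exponent $1$.

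Second, we find the cost of serving many buyers. The budget term grows as $\sqrt K$ until $K=N^{1/3}$, and further buyers are then free. The mechanism that serves all buyers finds where the noise density drops sharply and concentrates its purchases there.

Third, we show that this cost vanishes for Gaussian workers. One menu then serves every buyer, and it favors readings close to the current hypothesis.

Section II reviews related work, and Section III gives the model. Section IV relates regret to observable imbalances in the readings. Section V presents the mechanism, and Section VI analyzes four pricing rules for it. Section VII proves matching lower bounds, and Section VIII concludes.

## II. Related Work

*Pricing of Sensed Data:* Wen *et al.* [3] design a quality-driven auction for fingerprints. Roth and Schoenebeck [4] use randomized prices to estimate a population mean, and Hu *et al.* [5] study auctions among providers of unknown quality. We use the menu protocol of Abernethy *et al.* [2]. They prove that $T/\sqrt B$ is the optimal order for arbitrary convex Lipschitz losses. Blind sampling also attains that order, so the gains from active pricing there depend on the instance. Our smaller rates do not contradict their lower bound, because we use the shape of the noise and compete with the true mean. To our knowledge, neither the separation between blind and aware exponents nor the dependence on $K$ has been studied.

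*Estimation With Unknown Noise:* Liang and Yuan [6] and Compton and Valiant [7] study $n$ Gaussian samples of unknown variances, where the error has a phase transition at about $n^{1/4}$ precise samples. Our exponent $3/4$ is the counterpart of that threshold, and the two-scale instance in Theorem 5 follows this line of work. Two-point testing rates for the center have since been attained, up to logarithmic or constant factors, for mixtures of a few symmetric log-concave densities [8], Gaussian scale mixtures [9], and symmetric unimodal densities with monotone hazard rate [10]. Compton and Valiant [8] use step densities to show that those rates are unattainable for general symmetric unimodal noise. These works receive all samples for free and in a batch. We obtain matching regret bounds for the symmetric unimodal class, online and under a budget. Our left-right balance tests come from [7], [8], and Theorem 6 borrows the idea of hiding a step.

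*Online Learning Mechanisms:* U-calibration [11], [12] seeks low regret for all bounded proper losses at once. It shares our goal of serving unknown users, but observes every outcome. Sampling according to loss differences comes from importance-weighted active learning [13]. Our two test points follow the interval search of Agarwal *et al.* [14], and our tree of counters is in the spirit of dyadic stream summaries [15].

## III. System Model

*Fingerprint Model:* The mean RSS at the reference point is an unknown $\mu\in[-D,D]$. Worker $t=1,\dots,T$ holds the reading
$$P_t=\mu+Z_t .$$
Given the past, $Z_t$ has a density $f_t$ and is independent of the mechanism's new random draws. Each $f_t$ is *admissible*: it is even, nonincreasing on $[0,\infty)$, and at most $\Lambda$. The bounds $D,\Lambda\ge1$ are known. The densities are unknown, and an adversary may choose $f_t$ according to the past. A crowd is *Gaussian* if every $f_t$ is a mixture of centered Gaussian densities.

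This covers the linearized model $P=\mu+\nabla\mu\cdot\vec e+\sigma\mathcal Y$ suggested by [1]. There $\mathcal Y$ is standard Gaussian, $\sigma$ is bounded below, and the independent position error $\vec e$ is uniform on a centered disc or segment. Indeed, convolution preserves symmetric unimodality [16]. The radius and $\sigma$ may vary among workers.

*MCS System Model:* Worker $t$ has a private cost $c_t\in[0,M]$, which may depend on $P_t$. Workers cannot fabricate readings. In round $t$, the mechanism announces a hypothesis $h_t$ and a possibly random menu $\pi_t:\mathbb R\to[0,M]$. If $\pi_t(P_t)\ge c_t$, it pays $\pi_t(P_t)$ and learns $(P_t,c_t)$. Otherwise it learns only that no sale occurred. As in [1], an unsold reading determines its own price but is not passed to the learner.

A mechanism is *blind* if every menu is a constant function. An unrestricted mechanism is called *quality-aware*. Expected spending must be at most $B$. We put $N=B/M$ and assume $1\le N\le T$.

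*Online Learning Model:* An *error function* is a nondecreasing map $\varphi:[0,\infty)\to[0,1]$. It plays the role of $\mathrm{Err}$ in [1]. We call it *nonconstant* if it is nonconstant on $(0,\infty)$. Its regret is
$$R_\varphi=\sum_{t=1}^T\int\big[\varphi(|\mu+z-h_t|)-\varphi(|z|)\big]f_t(z)\,dz. \tag{1}$$
All buyers use the same hypotheses $h_t$. We write
$$\Gamma=\ln(2+D\Lambda T),\qquad \Delta=\sqrt T N^{-1/4}.$$
The symbols $C$, $c$ and $O(\cdot)$ involve only absolute constants.

## IV. Quality Evaluation of Fingerprints

### A. Decomposition of the Error

Let $Z$ have an admissible density $f$ with distribution function $F$. For $s,r\ge0$, define
$$g_f(s,r)=\Pr(|Z|\le r)-\Pr(|Z-s|\le r)=\int_0^s[f(r-y)-f(r+y)]\,dy. \tag{2}$$
The integrand is nonnegative, so $g_f$ is nonnegative and nondecreasing in $s$. This is the one-dimensional case of Anderson's inequality [17]. Since $f\le\Lambda$ and $f(y)\le1/(2y)$ for $y>0$,
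$$g_f(s,r)\le\Lambda s,\qquad g_f(s,r)\le \frac{s}{2(r-s)}\quad(r>s). \tag{3}$$

**Lemma 1:** Let $\nu$ be the Stieltjes measure of $\varphi$ on $(0,\infty)$, whose mass is at most $1$. The $t$th term of (1) equals $\int g_{f_t}(|h_t-\mu|,r)\,\nu(dr)$.

*Proof:* Outside a countable set, $\varphi(u)=\varphi(0+)+\int\mathbf 1\{u>r\}\,\nu(dr)$. Substitute this into (1) and exchange the integrals. ∎

A bound that holds for every radius $r$ therefore holds for every error function.

### B. Imbalance Analysis

Suppose that $|\mu-h|\le2w$. We call $h-w$ and $h+w$ the *anchors*. Let $a^*$ be an anchor farthest from $\mu$, and put
$$\varepsilon=|a^*-\mu|=|h-\mu|+w\in[w,3w],\qquad m=\Pr(0\le Z\le\varepsilon).$$
Write $P=\mu+Z$ and $g(r)=g_f(|h-\mu|,r)$.

A function $q:\mathbb R\to[-1,1]$ has *drift* $\mathbb E\,q(P)$ and *volume* $\mathbb E|q(P)|$. For a weight $\psi:[0,\infty)\to[0,1]$, the *mirror function* at anchor $a$ is
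$$q(x)=\operatorname{sgn}(x-a)\,\psi(|x-a|),$$
where $\operatorname{sgn}0=1$. Let $d(\psi)$ be the absolute value of its drift when $a=a^*$.

**Lemma 2:**

1. The drift of a mirror function at $a$ is nonnegative if $\mu\ge a$, and nonpositive if $\mu\le a$.
2. For $j\ge2$, every interval of length $jw$ contains $P$ with probability at most $jm$.
3. The quantity $d(\psi)$ is linear and nondecreasing in $\psi$. Moreover, $d(1)=2m$ and $d(\mathbf 1_{(r,r+3w]})\ge g(r)$.

*Proof:* With $y=\mu-a$, the drift is
$$\int_0^\infty\psi(u)[f(u-y)-f(u+y)]\,du. \tag{4}$$
The bracket is nonnegative for $y\ge0$ and nonpositive for $y\le0$. This proves part 1, as well as linearity, monotonicity and $d(1)=2m$.

Among intervals of length $jw$, the one centered at $\mu$ has the largest probability. That probability is $2\int_0^{jw/2}f\le j\int_0^wf\le jm$.

Finally, restricting (4) to $(r,r+\varepsilon]$ gives
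$$d(\mathbf 1_{(r,r+3w]})\ge\int_{r-\varepsilon}^{r}f-\int_{r+\varepsilon}^{r+2\varepsilon}f\ge\int_{r-\varepsilon}^{r}f-\int_{r}^{r+\varepsilon}f=g_f(\varepsilon,r)\ge g(r).\qquad∎$$

We will use the *windows* $\chi_j=\mathbf 1_{(jw,(j+4)w]}$, $j\ge0$. Their mirror functions have volume at most $8m$. By Lemma 2 and (3),
$$g(r)\le d(\chi_j)\ \text{ if } jw\le r<(j+1)w,\qquad g(r)\le\frac1T\ \text{ if } r\ge(T+2)w. \tag{5}$$

Lemma 2 is the source of the fast rates. A plain left-right count bounds $m$. Once $m$ is small, every window is rarely hit, so it is cheap to monitor and its count has low variance.

## V. Online Pricing Mechanism Design

Set
$$J=\lceil\log_{4/3}(2D\Lambda T)\rceil,\quad L=\ln(32JT^2),\quad Q=\lceil\log_2T\rceil,\quad n_0=\frac N{4J}.$$
The first three are $O(\Gamma)$. Fix a large absolute constant $C_0$. If $N\le C_0\Gamma^4$, all upper bounds below follow from $R_\varphi\le T$, and the mechanism buys nothing. We therefore assume $N>C_0\Gamma^4$, which ensures
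$$\min\Big\{n_0,\ n_0N^{-1/3},\ \big(n_0/(Q+1)\big)^{2/3}\Big\}\ge81L. \tag{6}$$

### A. Probes and Prices

A *probe* consists of a function $q:\mathbb R\to[-1,1]$ and an *allowance* $n\ge81L$. It is a *mirror probe* if $q$ is a mirror function. Probes are opened and closed between rounds.

In round $t$, the mechanism draws one uniform variable $U_t\in[0,1)$. An open probe *requests* $x$ if $U_t<|q(x)|$. The menu is
$$\pi_t(x)=M\cdot\mathbf 1\{\text{some open probe requests }x\}. \tag{7}$$
A requested reading is always sold, whatever its cost. Unrequested readings are ignored.

Each probe that requests $P_t$ adds $1$ to its *count* $Y$ and adds $\operatorname{sgn}q(P_t)$ to its *balance* $S$. It is closed as *exhausted* once $Y>n-1$, so $Y\le n$ always. Let $\bar S$ and $\bar Y$ be the sums of its drifts and of its volumes over the rounds in which it has been open. Put
$$\theta(n)=3\sqrt{nL}\le n/3 .$$

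**Lemma 3:** Suppose that at most $8TJ$ probes are opened. With probability at least $1-1/T$, every probe satisfies, at all times,
$$|S-\bar S|<\theta(n),\qquad |Y-\bar Y|<\theta(n). \tag{8}$$
On this event, a probe with $\bar Y\le n/2$ is not exhausted.

*Proof:* We use Freedman's inequality [18]. For a martingale starting at $0$ with increments at most $b$, the probability of reaching $\theta$ while the predictable variance is at most $V$ is at most $\exp(-\theta^2/(2V+2b\theta/3))$.

Condition on the history at the opening of a probe. Both $S-\bar S$ and $Y-\bar Y$ are martingales, with increments bounded by $2$ in absolute value and predictable variance at most $\bar Y$. Hence (8) holds whenever $\bar Y\le2n$, except with probability $4e^{-\theta(n)^2/(5n)}\le4e^{-L}$.

Outside this exceptional event, $\bar Y\le2n$ implies $\bar Y<Y+\theta(n)\le4n/3$. Thus $\bar Y\le2n$ still holds one round later, and by induction it always holds. A union bound over the probes, in order of opening, gives failure probability at most $32TJe^{-L}=1/T$.

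Lastly, $\bar Y\le n/2$ gives $Y<5n/6\le n-1$. ∎

### B. Online Pricing Scheme

Algorithm 1 shrinks an interval containing $\mu$. The pricing rules of Section VI differ only in their *fine probes*.

**Algorithm 1: Mirror Pricing Mechanism.**

1. Set $I=[-D,D]$ and $\rho_0=n_0/(2T)$.
2. For epochs $1,\dots,J$, as long as workers remain:
   - Write $I=[h-2w,h+2w]$.
   - At each anchor, open a *coarse probe*: the mirror probe with constant weight $\rho_0$ and allowance $n_0$.
   - Open the fine probes prescribed by the pricing rule.
   - In each round, announce $h_t=h$, post the menu (7), and update the probes.
   - Once a mirror probe has $|S|\ge\theta(n)$, let $a$ be its anchor. Replace $I$ by $I\cap[a,\infty)$ if $S>0$, and by $I\cap(-\infty,a]$ otherwise. Close all probes and end the epoch.
3. In any remaining rounds, announce the midpoint of $I$ and post price $0$.

Every rule will open at most $8T$ probes per epoch, and its fine probes will add at most $2n_0$ purchases per epoch. Lemma 3 then applies, and spending never exceeds $4Jn_0M=B$.

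Fix an epoch. Let $E$ be the set of its rounds, excluding the round in which $I$ is replaced. We write $m_t,g_t,d_t$ for the quantities of Section IV-B with $f=f_t$. Put
$$A=6T\sqrt{L/n_0}=O(\Gamma T/\sqrt N).$$

Fine probes are built as follows. Let $q$ have volume at most $\kappa m_t$ in every round, with $\kappa\ge1$, and let $n'\ge81L$. The *$(\kappa,n')$-probe for $q$* has allowance $n$ and function $\rho q$, where
$$n=\min\{n',2\kappa A\},\qquad \rho=\frac{n}{2\kappa A}.$$
This is a valid probe, because $A\ge6\sqrt{n_0L}\ge54L$. Its *resolution* is
$$W(\kappa,n')=\frac{\theta(n)}{\rho}=6\kappa A\sqrt{L/n}\le6\kappa A\sqrt{L/n'}+5\sqrt{\kappa AL}. \tag{9}$$

**Lemma 4:** On the event of Lemma 3:

1. $\mu\in I$ at all times.
2. $\sum_{t\in E}m_t\le A$, and no probe is exhausted during $E$.
3. For the $(\kappa,n')$-probe for the mirror function of $\psi$ at $a^*$, the sum of $d_t(\psi)$ over the rounds of $E$ in which it is open is at most $2W(\kappa,n')$.
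4. The rounds lying in none of the sets $E$ contribute at most $J+1$ to any $R_\varphi$.

*Proof:* If $|S|\ge\theta(n)$, then $\bar S$ is nonzero and has the sign of $S$. By Lemma 2, so does $\mu-a$. This proves part 1.

A coarse probe has $\bar Y\le\rho_0T=n_0/2$, so it is never exhausted. At the end of $E$, every mirror probe has $|S|<\theta(n)$, and hence $|\bar S|<2\theta(n)$. The drifts of a mirror probe all have the same sign. For the coarse probe at $a^*$, this gives $2\rho_0\sum_Em_t<2\theta(n_0)$, that is, $\sum_Em_t<A$. Every fine probe then has $\bar Y\le\rho\kappa A=n/2$ during $E$. This proves part 2, and part 3 is the inequality $|\bar S|<2\theta(n)$ divided by $\rho$.

At most $J$ rounds replace $I$, and each contributes at most $1$. Each replacement multiplies the length of $I$ by at most $3/4$. After $J$ replacements, $|h_t-\mu|\le1/(\Lambda T)$, so the remaining rounds contribute at most $1$ by (3). ∎

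The failure event of Lemma 3 adds at most $1$ in expectation. Consequently, suppose that the regret on each $E$ is at most $G$ for all $\varphi$ in a family $\Phi$, whenever (8) holds. Then
$$\mathbb E\sup_{\varphi\in\Phi}R_\varphi\le J(G+1)+2. \tag{10}$$
The proofs of Theorems 1–4 work on the event (8) and bound $G$.

## VI. Data Pricing With a Fixed Budget

### A. Blind Pricing

**Theorem 1:** There is a blind mechanism that, for every crowd, satisfies
$$\mathbb E\sup_\varphi R_\varphi\le C\Gamma^5\,TN^{-3/4}.$$

*Proof:* Let $n'=16\rho_0A=48\sqrt{n_0L}\ge81L$. At both anchors, open the $(8,n')$-probes for the mirror functions of $\chi_0,\dots,\chi_{T+1}$. Close them if the coarse probes become exhausted.

These probes have $\rho=\rho_0$, so they request only readings that the coarse probes request. They add no purchases. The menu is the constant $M\mathbf 1\{U_t<\rho_0\}$ while the coarse probes are open, and $0$ otherwise.

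By (5) and Lemma 4, for every $r$,
$$\sum_{t\in E}g_t(r)\le2W(8,n')+1\le84\,T(L/n_0)^{3/4}+1 .$$
Apply Lemma 1 and (10). ∎

Theorem 2 of [1] analyzes the minimizer of the empirical error by Hoeffding's inequality, which works at the scale $N^{-1/2}$. The next result shows that this estimator can indeed be that slow, and that another one is faster. The *excess error* of an estimate is the term of (1) with that estimate in place of $h_t$.

**Corollary 1:** Given $N$ i.i.d. readings with admissible noise, a single estimator has expected excess error $O(\Gamma^5N^{-3/4})$ for all error functions simultaneously, where $\Gamma$ is taken at $T=N$. In contrast, let $\varphi=\mathbf 1\{u>1\}$ and $D\ge4$. For all large $N$, there is an admissible density under which every minimizer of the empirical error has expected excess error at least $cN^{-1/2}$.

*Proof:* Run the mechanism of Theorem 1 with $T=N$, and output a median of $h_1,\dots,h_N$. At least half of the $h_t$ are at least as far from $\mu$ as this median. By monotonicity of (2), its excess error is at most $2R_\varphi/N$.

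For the second claim, first let the readings be uniform on $[-5,5]$. Consider the event that $[3,5]$ holds more readings than every interval $[h-1,h+1]$ with $|h|\le2$. By Donsker's theorem and the full support of the Brownian bridge, its probability is at least some $\beta>0$ for all large $N$.

Now mix in the uniform density on $[-1,1]$ with weight $\alpha=\beta/(4\sqrt N)$. The chi-square divergence per reading is $4\alpha^2$. By Pinsker's inequality, the event retains probability at least $\beta/2$. On it, every empirical minimizer has $|h|>2$, and hence excess error at least $\alpha$. ∎

### B. Pricing for $K$ Buyers

The next rule buys a reading with probability proportional to the local increase of a buyer's error function.

**Theorem 2:** Given error functions $\varphi_1,\dots,\varphi_K$ with $K\le N^{1/3}$, there is a quality-aware mechanism that, for every crowd, satisfies
$$\mathbb E\max_kR_{\varphi_k}\le C\Gamma^5\big(T\sqrt K/N+\Delta\big).$$

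*Proof:* Let $\nu_k$ be the measure of $\varphi_k$, and put
$$\psi_k(u)=\int\mathbf 1_{(r,r+3w]}(u)\,\nu_k(dr)=\nu_k([u-3w,u)).$$
By Lemma 2, the mirror functions of $\psi_k$ have volume at most $6m_t$, and
$$d_t(\psi_k)\ge\int g_t(r)\,\nu_k(dr).$$
The right side is the regret of buyer $k$ in round $t$.

Open the $(6,n_0/K)$-probes for these $2K$ mirror functions, as (6) permits. Their allowances total at most $2n_0$. Lemma 4 and (9) give
$$G=2W(6,n_0/K)=O\big(\Gamma^2T\sqrt K/N+\Gamma\Delta\big).\qquad∎$$

### C. Pricing for All Buyers

Regret at radius $r$ is large only if the noise density drops near $r$, and a monotone density cannot drop sharply in many places. Moreover, the total drop across a long block of radii can be measured by buying only near its two ends.

**Theorem 3:** There is a quality-aware mechanism that, for every crowd, satisfies
$$\mathbb E\sup_\varphi R_\varphi\le C\Gamma^5\big(TN^{-5/6}+\Delta\big).$$

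*Proof:* *1) The rule.* Halve the block of integers $[5,5+2^Q)$ repeatedly, to obtain a binary tree with $Q+1$ levels. Let $H_l=(h+lw,\,h+(l+2)w]$. The *drop function* of a block $[i,k)$ is
$$\mathbf 1_{H_{i-4}}-\mathbf 1_{H_{k+2}} .$$
Its volume is at most $4m_t$. All fine probes are $(8,n')$-probes with $n'=(n_0/(Q+1))^{2/3}$, so they share the same $n$, $\rho$ and $\theta=\theta(n)$.

Initially, open the mirror probes of $\chi_0,\dots,\chi_4$ at both anchors, and the drop probe of the root. When a drop probe reaches $S\ge2\theta$, close it and *split* it. For a block with more than one element, this opens the drop probes of its two halves. For a leaf $[j,j+1)$, it opens the two mirror probes of $\chi_j$. Drop probes never end an epoch.

Skip any opening that would raise the number of fine probes opened in the epoch above $(Q+1)\sqrt n$. The fine allowances then total at most $(Q+1)n^{3/2}\le n_0$.

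*2) Drops dominate regret.* Fix a round. The function $\Psi(y)=F(y+2w)-F(y)$ is nonincreasing for $y\ge-w$. Hence
$$p_l=\Pr(P\in H_l)=\Psi(lw+h-\mu)$$
is nonincreasing for $l\ge1$, and $p_1\le2m$. If $iw\le r<kw$ and $i\ge5$, then
$$g(r)\le g_f(2w,r)=\Psi(r-2w)-\Psi(r)\le p_{i-4}-p_{k+2}, \tag{11}$$
where we used $|h-\mu|\le2w$. The right side is the drift of the drop function, which is therefore nonnegative.

*3) Few blocks split.* Write this drift as $\sum_{l=i-4}^{k+1}(p_l-p_{l+1})$. An index $l$ occurs only for blocks that meet $\{l-2,\dots,l+4\}$, hence for at most seven blocks on each level. The drifts on a level thus sum to at most $7p_1\le14m$.

Over $E$, the values $\bar S$ of the drop probes on a level therefore sum to at most $14\rho A=7n/8$. A probe that splits has $\bar S>\theta\ge3\sqrt n$. So at most $\sqrt n/3$ probes per level split during $E$. The number of fine probes called for is at most
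$$11+\tfrac23(Q+1)\sqrt n\le(Q+1)\sqrt n,$$
since $Q\ge7$ and $n\ge81$ by (6). No opening is skipped during $E$.

*4) Every radius is monitored.* Let $jw\le r<(j+1)w$ with $5\le j<5+2^Q$. Consider the drop probes of the $Q+1$ blocks containing $j$, together with the mirror probe of $\chi_j$ at $a^*$. In each round of $E$, one of these $Q+2$ probes is open. By (5) and (11), its absolute drift is at least $\rho g_t(r)$.

Each drop probe has $S<2\theta+1$, so $\bar S\le4\theta$. The mirror probe has $|\bar S|\le2\theta$ during $E$. Hence
$$\sum_{t\in E}g_t(r)\le4(Q+2)\,W(8,n').$$
Smaller and larger radii are covered by (5) and Lemma 4. By (9),
$$G=O\big(\Gamma^{19/6}TN^{-5/6}+\Gamma^2\Delta\big).\qquad∎$$

### D. Pricing for a Gaussian Crowd

**Theorem 4:** There is a quality-aware mechanism that, for every Gaussian crowd, satisfies
$$\mathbb E\sup_\varphi R_\varphi\le C\Gamma^5\,(T/N+\Delta).$$

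*Proof:* Use the single weight
$$\psi(u)=\min\{1,w/u\}\,\mathbf 1\{u\le(T+3)w\}.$$
Cut each side of an anchor into intervals of length $2w$. By Lemma 2, the mirror functions of $\psi$ have volume at most
$$4m\Big(1+\sum_{j=1}^{T+3}\frac1{2j}\Big)\le\kappa m,\qquad\kappa=6+2\ln(T+3).$$
Open their $(\kappa,n_0)$-probes. We claim that
$$g(r)\le56\,d(\psi)+1/T\quad\text{for all }r. \tag{12}$$

Both $g$ and $d$ are linear in $f$, so we may take $f$ Gaussian with standard deviation $\sigma$. Since $|f'|\le1/(4\sigma^2)$, formula (2) gives $g(r)\le\min\{1,w^2/\sigma^2\}$. This proves (12) when $\sigma>Tw$.

Otherwise, restrict (4) to $u\in[\varepsilon+\sigma/2,\varepsilon+\sigma]$. On this interval,
$$\psi(u)\ge\frac w{3w+\sigma},\qquad 1-\frac{f(u+\varepsilon)}{f(u-\varepsilon)}=1-e^{-2u\varepsilon/\sigma^2}\ge1-e^{-w/\sigma}\ge\frac w{w+\sigma}.$$
As $\Pr(\sigma/2\le Z\le\sigma)>1/7$, we obtain
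$$d(\psi)\ge\frac{w^2}{7(w+\sigma)(3w+\sigma)}\ge\frac1{56}\min\Big\{1,\frac{w^2}{\sigma^2}\Big\}.$$
This proves (12). Lemma 4 and (9) now give
$$G=112\,W(\kappa,n_0)+1=O(\Gamma^3T/N+\Gamma^{3/2}\Delta).\qquad∎$$

## VII. Lower Bounds

Throughout this section, the readings are i.i.d. and every cost equals $M$. The bounds thus hold even when the costs are known. They also allow the mechanism to learn from the absence of a sale. Let $\lambda(x)=e^{-|x|}/2$, $\gamma=1/40$ and $\eta=\gamma/\sqrt N$.

### A. Information in the Purchases

Fix a mechanism and an admissible reference density $p$, which we also treat as a measure. Let $\tau(X)$ be the expected number of sold readings that lie in $X$, when the readings have density $p$. Put $\xi=\tau+Np$.

The budget gives $\tau(\mathbb R)\le N$. We always have $\tau\le Tp$, and a blind mechanism has $\tau=\tau(\mathbb R)\,p$. Therefore
$$\xi(\mathbb R)\le2N,\qquad\xi\le2T'p, \tag{13}$$
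where we may take $T'=T$ for any mechanism and $T'=N$ for a blind one.

**Lemma 5:** Let $f$ be admissible and $0<s\le1$. Write $f(x\mp s)=(1+b_\pm(x))\,p(x)$. Suppose that $b_\pm\ge-1/2$ and $\int b_\pm^2\,d\xi\le1/32$. Then, for every $\varphi$, one of the two crowds with noise density $f$ and $\mu=\pm s$ has
$$\mathbb E R_\varphi\ge\frac T4\int g_f(s,r)\,\nu(dr).$$

*Proof:* Fix $b=b_\pm$. Condition on the mechanism's random draws and its past observations, and let $X=\{x:\pi_t(x)=M\}$. The next observation is $P_t$ if $P_t\in X$, and a null signal otherwise. The Kullback–Leibler divergence of its law under $p$ from its law under $(1+b)p$ is at most the chi-square divergence. That in turn is at most
$$2\int_Xb^2p+\frac{2\big(\int_{X^c}bp\big)^2}{p(X^c)},$$
where the second term is absent if $p(X^c)=0$.

The second term is at most $4p(X)\int b^2p$. If $p(X)>1/2$, this follows from the Cauchy–Schwarz inequality on $X^c$. If $p(X)\le1/2$, use $\int_{X^c}bp=-\int_Xbp$ and apply that inequality on $X$.

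By the chain rule, the divergence between the full transcripts is at most
$$2\int b^2d\tau+4N\int b^2p\le4\int b^2d\xi\le\frac18 .$$
By Pinsker's inequality, each of the two transcript laws is within total variation $1/4$ of the reference law. Hence, for every $t$,
$$\Pr\nolimits_+(h_t\le0)+\Pr\nolimits_-(h_t>0)\ge\tfrac12 .$$
On these events, $|h_t-\mu|\ge s$. Sum over $t$, using Lemma 1 and the monotonicity of $g_f$. ∎

### B. One Buyer

**Theorem 5:** For every nonconstant error function $\varphi$, there is $c_\varphi>0$, depending only on $\varphi$, with the following properties.

1. Every mechanism has $\mathbb ER_\varphi\ge c_\varphi(T/N+\Delta)$ for some Gaussian crowd.
2. Every blind mechanism has $\mathbb ER_\varphi\ge c_\varphi TN^{-3/4}$ for some Gaussian crowd.

*Proof:* We hide a few precise workers among many imprecise ones. Take $s=1$ and
$$p(x)=\eta\lambda(\eta x),\qquad\delta=\frac{\gamma}{\sqrt{\min\{N,T'\eta\}}},\qquad f=(1-\eta\delta)\,p+\eta\delta\,\lambda .$$
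Here $\delta\le1$, since $\min\{N,T'\eta\}\ge N\eta\ge\gamma$. Both $p$ and $f$ are admissible. They are Gaussian scale mixtures, because the Laplace density is one [19].

We have
$$1+b_\pm(x)=(1-\eta\delta)\,e^{\eta(|x|-|x\mp1|)}+\delta\,e^{\eta|x|-|x\mp1|}.$$
The first term is within $2\eta$ of $1$, and the second lies in $[0,\delta e^{1-|x|/2}]$. Thus $b_\pm\ge-1/2$ and
$$b_\pm^2\le8\eta^2+2e^2\delta^2e^{-|x|}.$$
By (13) and $p\le\eta/2$, we have $\int e^{-|x|}d\xi\le2\min\{N,T'\eta\}$. It follows that
$$\int b_\pm^2\,d\xi\le(16+4e^2)\gamma^2\le\frac1{32}.$$

Since $g_f\ge\eta\delta\,g_\lambda$, Lemma 5 gives regret at least
$$\frac{T\eta\delta}4\int g_\lambda(1,r)\,\nu(dr).$$
The integral depends only on $\varphi$. It is positive, because $\nu\ne0$ and $g_\lambda(1,r)>0$ for $r>0$. Finally,
$$T\eta\delta=\max\Big\{\gamma^2\frac TN,\ \gamma^{3/2}\frac{T}{N^{1/4}\sqrt{T'}}\Big\}.$$
Taking $T'=T$ proves part 1, and taking $T'=N$ proves part 2. ∎

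### C. Many Buyers

**Theorem 6:** For every $K\ge1$, there are error functions $\varphi_1,\dots,\varphi_K$, depending only on $K$ and $N$, such that every mechanism has, for some crowd,
$$\max_j\mathbb ER_{\varphi_j}\ge c\Big(\frac{T\sqrt{\min\{K,N^{1/3}\}}}N+\Delta\Big).$$

*Proof:* Let $k=\min\{K,\lfloor N^{1/3}\rfloor\}$. For $j\le k$, put $r_j=1+j/k$ and $\varphi_j=\mathbf 1\{u>r_j\}$. Repeat $\varphi_k$ if $k<K$. Since $\varphi_k=\mathbf 1\{u>2\}$, Theorem 5 gives the term $\Delta$ with an absolute constant. It remains to obtain the first term.

Take $p=\lambda$, $s=\eta$ and $\delta=\gamma\sqrt{k/N}$. Then $\eta\le\delta\le\gamma/k$, because $k^3\le N$. The sets
$$X_j=\{x:\ \big||x|-r_j\big|\le2\delta\}$$
are therefore disjoint. By (13), some $j$ has $\xi(X_j)\le2N/k$. We place a step at this radius, where the mechanism buys little.

Obtain $f$ from $\lambda$ by replacing it with its average on each of the four intervals $\pm[r_j-\delta,r_j)$ and $\pm[r_j,r_j+\delta)$. The density $f$ is admissible. On these intervals, $|\ln(f/\lambda)|\le\delta$. Hence
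$$|\ln(1+b_\pm)|\le\eta+\delta\mathbf 1_{X_j},\qquad|b_\pm|\le2\eta+2\delta\mathbf 1_{X_j}\le\tfrac12,$$
and
$$\int b_\pm^2\,d\xi\le16N\eta^2+16N\delta^2/k=32\gamma^2\le\frac1{32}.$$

The two averages adjacent to $r_j$ have ratio $e^\delta$, and both are at least $\lambda(3)$. They thus differ by at least $\delta\lambda(3)$. Since $\eta\le\delta$, formula (2) gives $g_f(\eta,r_j)\ge\eta\delta\lambda(3)$. By Lemma 5, one of the two crowds has
$$\mathbb ER_{\varphi_j}\ge\frac{\lambda(3)}4T\eta\delta=\frac{\gamma^2\lambda(3)}4\cdot\frac{T\sqrt k}N.\qquad∎$$

Taking $K\ge N^{1/3}$ shows that Theorem 3 is tight up to logarithmic factors, which completes Table I. The density in this proof is a mixture of centered uniform densities and has jumps. It corresponds to bounded position errors that dominate the radio noise. By Theorem 4, no Gaussian crowd can produce the same growth in $K$.

## VIII. Conclusion

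In this paper, we have determined the value of quality-aware pricing, up to logarithmic factors, for one reference point and one AP under symmetric unimodal noise. The budget exponent of the regret is $3/4$ for blind prices, $1$ for prices tuned to one buyer, and $5/6$ for prices that serve every buyer. The aware rates also contain the unavoidable term $\sqrt TN^{-1/4}$, so awareness helps when workers are plentiful relative to the budget. Although all buyers agree on the best estimate, they need different readings to approach it. In the worst case, this costs a factor $\sqrt{\min\{K,N^{1/3}\}}$ in the budget term. The exact logarithmic factors, and error functions that couple several APs, remain open.
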